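# Lower Bounds and Improved Constructions for Block Diagonal Restricted Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract—** In an incoherent basis, block diagonal matrices with independent Gaussian blocks are known to satisfy the Restricted Isometry Property (RIP) with polylogarithmically more rows than a dense Gaussian matrix. We ask how much of this overhead can be removed when the blocks may be chosen freely. For $J$ blocks of size $M\times N$ and a fixed RIP constant, the relevant quantity is $R=1+(\log J)/M$. When $\log(N/M)\le M\le N/2$, we show that *every* block diagonal matrix with the RIP of order $S$ has $\Omega(SR\log(N/M))$ rows in the Walsh basis and $\Omega(SR^{0.3}\log(N/M))$ rows in the Fourier basis. Conversely, when $M$ exceeds a constant times $\log\log J$, we show for every basis of coherence $\mu$ that order $\mu^2S\log(eJN/S)\,R\log(2R)$ rows suffice. Where both bounds apply, they determine the best attainable sparsity in the Walsh basis up to a factor $O((\log\log J)^2)$. The construction redraws each Gaussian block until it passes a local, basis-dependent test. For $N=2M$ and $M$ a small multiple of $\log J$, this raises the attainable Walsh or Fourier sparsity by a factor of order $\log J$.

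**Index Terms—** Compressive Sensing, Block Diagonal Matrices, Restricted Isometry Property, Lower Bounds

## I. Introduction

The Restricted Isometry Property (RIP) is a standard sufficient condition for stable recovery in compressive sensing. A dense Gaussian matrix has the RIP for $S$-sparse signals of length $\widetilde N$ with order $S\log(e\widetilde N/S)$ rows [2]. Each of those rows, however, combines the entire signal. A distributed or streaming system may only be able to combine samples that lie close together.

To model this constraint, split $x\in\mathbb C^{\widetilde N}$ into $J$ consecutive pieces $x_j\in\mathbb C^N$, where $\widetilde N=JN$, and measure each piece separately:

$$\Phi x=(\Phi_1x_1,\dots,\Phi_Jx_J),\qquad \Phi_j\in\mathbb C^{M_j\times N}.\tag{1}$$

We write $\widetilde M=\sum_jM_j$ for the total number of rows and $M=\widetilde M/J$ for the average. Yap, Eftekhari, Wakin and Rozell [1] studied the *Distinct Block Diagonal* (DBD) ensemble, in which $M_j=M$ and all block entries are independent $\mathcal N(0,1/M)$ variables. They proved that, in an incoherent basis, order $S\log^2S\log^4\widetilde N$ rows suffice. They also asked about other distributions, unequal numbers of rows per block, and repeated blocks.

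This paper bounds what any such modification can achieve, and gives one modification that nearly attains the bound. At a fixed RIP constant, both results are expressed through

$$R:=1+\frac{\log J}{M}.\tag{2}$$

For $\log(N/M)\le M\le N/2$, every matrix of the form (1) needs order $SR\log(N/M)$ rows in the Walsh basis. For $M$ above a constant times $\log\log J$, suitable blocks lose only a factor of order $R\log(2R)$ against a dense matrix, in any basis of bounded coherence. These blocks are obtained by rejecting atypical Gaussian draws. The rejection step matters: when $M$ is below a small multiple of $\log J$, the DBD ensemble itself needs order $S\log J$ rows in the Walsh and Fourier bases.

## II. Background and Related Work

Throughout, $\|\cdot\|$ is the Euclidean norm, $B_2$ is its unit ball, and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on $\delta$. Their values may change between occurrences. We assume $J\ge2$.

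### A. The RIP

**Definition II.1.** For an integer $S\ge1$ and $0<\delta<1$, a matrix $A$ satisfies RIP-$(S,\delta)$ if
$$(1-\delta)\|\alpha\|^2\le\|A\alpha\|^2\le(1+\delta)\|\alpha\|^2$$
for every complex vector $\alpha$ with at most $S$ nonzero entries.

For signals that are sparse in the columns of a unitary matrix $U$, the matrix of interest is $A=\Phi U$.

### B. Coherence

As in [1], let
$$\mu_U=\sqrt{\widetilde N}\max_{p,q}|U_{pq}|,\qquad \widetilde\mu_U=\min\{\sqrt J,\mu_U\}.$$
Each length-$N$ piece of each column of $U$ then has squared norm at most
$$\kappa:=\widetilde\mu_U^2/J.$$
Two bases with $\mu_U=1$ appear below. One is the discrete Fourier basis. The other, defined when $J$ and $N$ are powers of two, is the Walsh basis $W_{\widetilde N}=W_J\otimes W_N$, where $W_n$ is the normalized Sylvester–Hadamard matrix.

### C. Related Work

Eftekhari et al. [3] reduced the logarithmic factor of [1] to $\log^2S\log^2\widetilde N$ and also analyzed a single repeated block. Chun and Adcock [4] refined the coherence parameter and obtained the factor $\log^2S\log\widetilde N\log\widetilde M$. Koep, Behboodi and Mathar [5] treated group sparsity and asked whether the logarithms can be improved.

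Row sampling is a special case of (1). For bases with $\mu_U=1$, Burstein, Iosevich and Krause [6] recently showed that order $S\log(2S)\log(e\widetilde N/S)$ random rows suffice. This matches the lower bound of Błasiok et al. [7] for random Walsh rows in its range of validity.

For arbitrary row selections, an example of Bourgain (see the appendix of [8]) gives a logarithmic loss in the Walsh system. Siegel [9] proved lower bounds of the same kind for the trigonometric system. These arguments place a signal on coordinates that are never sampled. A general block diagonal matrix has no such coordinates, and the kernels of its blocks may all be different. Our lower bound extends the obstruction to that setting.

## III. RIP for Optimized Block Diagonal Matrices

Our first theorem, proved in Section IV, places no restriction on how the blocks are chosen.

**Theorem III.1.** *Let $\Phi$ be any matrix of the form (1) with $1\le M\le N/2$. Let $U$ be the Walsh basis and $\theta=1$, or the Fourier basis and $\theta=\log_2(\pi^2/8)>0.3$. If $\Phi U$ satisfies RIP-$(S,\delta)$, then*
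$$\widetilde M\ge c_\delta\,S\,\min\{M,\log(N/M)\}\,R^\theta.\tag{3}$$
*If the blocks take at most $J_0$ distinct values, then (3) also holds with $1+\log J/\log(2J_0)$ in place of $R$.*

To describe the construction, fix $U$, $S$, $\delta$ and an integer $M$. Let $V=[\operatorname{Re}U,\ -\operatorname{Im}U]$, let $V_j$ be its $j$th group of $N$ rows, and put
$$K=\{z\in\mathbb R^{2\widetilde N}:\ \|z\|\le1,\ \|z\|_1\le\sqrt{2S}\}.$$
For a sufficiently large constant $C_0=C_0(\delta)$, set
$$L=C_0\log(2R),\qquad \lambda=\sqrt{C_0RL},\qquad T_j=\lambda V_jK.\tag{4}$$
Call a matrix $A$ *$\eta$-accurate on $T$* if
$$\big|\|Ay\|-\|y\|\big|\le\eta(1+\|y\|)\quad\text{for all }y\in T.$$
A *screened DBD matrix* has independent blocks, each obtained by drawing $M\times N$ matrices with independent $\mathcal N(0,1/M)$ entries until one is $(\delta/1000)$-accurate on $T_j$. The test involves one block at a time. It depends on $U$, and we make no claim about its computational cost.

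Our second theorem is proved in Section V.

**Theorem III.2.** *Let $U$ be unitary and $\ell=\log\big(e+\widetilde N/(\widetilde\mu_U^2S)\big)$. Suppose that*
$$M\ge C_\delta\log(2R),\qquad \widetilde M\ge C_\delta\,\widetilde\mu_U^2\,S\,\ell\,R\log(2R).\tag{5}$$
*Then each draw is accepted with probability at least $1/2$. For the screened DBD matrix $\Phi$, the product $\Phi U$ satisfies RIP-$(S,\delta)$ with probability at least $1-J^{-2}e^{-M}$.*

Together the theorems give nearly matching bounds, including the dependence on coherence.

**Corollary III.3.** *Let $J,N,t$ be powers of two with $1\le t\le\sqrt J$, and let $U=I_t\otimes W_{\widetilde N/t}$, so that $\mu_U^2=t$. Suppose that*
$$\max\{\log(N/M),\,C_\delta\log(2R)\}\le M\le N/2.$$
*Let $S^*$ be the largest $S$ for which $\Phi U$ satisfies RIP-$(S,\delta)$ for some choice of $M\times N$ blocks, with $S^*=0$ if there is none. Then*
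$$\left\lfloor\frac{c_\delta\widetilde M}{tR\log(2R)\log(RN/M)}\right\rfloor\le S^*\le\frac{C_\delta\widetilde M}{tR\log(N/M)}.$$

*Proof.* For the upper bound, apply Theorem III.1 to the first $J/t$ blocks and use $\log(J/t)\ge\frac12\log J$. For the lower bound, note that $S\ell$ increases with $S$. At $S=a\widetilde M/(tR\log(2R)\log(RN/M))$, with $0<a<1$, we have $\ell\le C\log(e/a)\log(RN/M)$. Hence (5) holds for small enough $a=a(\delta)$. ∎

Apart from rounding, the two sides differ by a factor $O_\delta(\log^2(2R))$. For comparison, a routine argument shows that unscreened blocks do not benefit from increasing $M$ in the sublogarithmic range.

**Proposition III.4.** *Let $\Phi$ be a DBD matrix with $N\ge2$ and $M\le c_\delta\log J$, and let $U$ be the Walsh or Fourier basis. With probability at least $1-\exp(-\sqrt J/\log J)$, the matrix $\Phi U$ fails RIP-$(S,\delta)$ for every $S>C_\delta\widetilde M/\log J$.*

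As an illustration, take $N=2M$ and $C_\delta\log\log J\le M\le c_\delta\log J$. In the Walsh basis, the sparsity levels compare as follows, up to constants. All rows but the last also apply to the Fourier basis.

| Result | Sparsity |
|---|---|
| DBD guarantee [1] | $\widetilde N/\log^6J$ |
| DBD guarantee [3], [4] | $\widetilde N/\log^4J$ |
| Row sampling guarantee [6] | $\widetilde N/(\log J\,\log\log J)$ |
| Limit for DBD matrices | $\widetilde N/\log J$ |
| Screened DBD guarantee | $M\widetilde N/(\log J\,\log^2(2R))$ |
| Limit for all block diagonal matrices | $M\widetilde N/\log J$ |

In both bases, with $N=2M$ and $J\to\infty$, sparsity proportional to $\widetilde N$ is attainable exactly when $M=\Omega(\log J)$. Attaining it also requires $J^{\Omega(1)}$ distinct blocks.

## IV. Proof of Theorem III.1

We find one local vector $v$ that many blocks nearly annihilate. We then place copies of $v$ on an additively structured set of those blocks, which makes the resulting signal compressible. In this section, $\eta=\frac12\sqrt{1-\delta}$.

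### A. Preliminary Lemmas

**Lemma IV.1.** *If $\Phi U$ satisfies RIP-$(S,\delta)$ and $x\ne0$ satisfies $\|\Phi x\|\le\eta\|x\|$, then*
$$S\le9\eta^{-2}\|U^Hx\|_1^2/\|x\|^2.$$

*Proof.* Split $U^Hx$ into groups $\alpha_0,\alpha_1,\dots$ of $S$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|\alpha_i\|\le b:=\|U^Hx\|_1/\sqrt S$. The RIP gives $2\eta\|\alpha_0\|\le\|\Phi x\|+\sqrt2\,b$. Hence $2\eta\|x\|\le\eta\|x\|+3b$. ∎

Index the blocks by a group $G$: take $G=\mathbb Z_2^{\log_2J}$ (through binary digits) in the Walsh case and $G=\mathbb Z_J$ in the Fourier case. Let $\widehat f$ denote the unitary Fourier transform on $G$. The next lemma is the cube argument behind Bourgain's example [8]; see also [9] for the trigonometric setting. We include a proof and claim no novelty for it.

**Lemma IV.2.** *Every $B\subset G$ with $|B|\ge\beta J>0$ supports a nonzero function $f$ with*
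$$\|\widehat f\|_1^2\le J\max\Big\{1,\frac{\log J}{\log(8/\beta)}\Big\}^{-\theta}\|f\|^2.$$

*Proof.* Put $\gamma=\beta/2$. We construct functions $f_i$ with supports $\Lambda_i$ of size $2^i$ such that $B_i=\{a:a+\Lambda_i\subset B\}$ satisfies
$$|B_i|\ge2\gamma^{2^i}J,\qquad \|\widehat f_i\|_1^2\le J2^{-i\theta}\|f_i\|^2.$$
Start with the indicator of $\{0\}$.

Suppose $J\ge(4/\gamma)^{2^i}$. Then $|\Lambda_i-\Lambda_i|\le4^i\le|B_i|/2$. Since $\sum_h|B_i\cap(B_i-h)|=|B_i|^2$, some $h\notin\Lambda_i-\Lambda_i$ satisfies
$$|B_i\cap(B_i-h)|\ge|B_i|^2/(2J)\ge2\gamma^{2^{i+1}}J.$$
Set $f_{i+1}=f_i+\omega f_i(\cdot-h)$ with $|\omega|=1$. The two supports are disjoint, so the squared norm doubles, and $B_{i+1}=B_i\cap(B_i-h)$.

Choose $\omega$ uniformly from $\{\pm1\}$ in the Walsh case and from the unit circle in the Fourier case. For every character $\chi$, the mean of $|1+\omega\overline{\chi(h)}|$ is $1$ or $4/\pi$, respectively. Some $\omega$ therefore multiplies $\|\widehat f_i\|_1^2/\|f_i\|^2$ by at most $2^{-\theta}$.

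The construction stops at an index $i$ with $2^i>\log J/\log(8/\beta)$. Translate $f_i$ by an element of $B_i$. ∎

### B. A Vector That Many Blocks Nearly Annihilate

Write $e(u)=e^{2\pi\mathrm iu}$. For $v\in\mathbb C^N$, define $\|v\|_*=\|W_Nv\|_1$ in the Walsh case and
$$\|v\|_*=\sup_{\xi\in\mathbb R}\frac1{\sqrt N}\sum_{m=0}^{N-1}\Big|\sum_{n=0}^{N-1}v_n\,e\big(-n(m+\xi)/N\big)\Big|$$
in the Fourier case. In both cases,
$$\|v\|_*\le\sqrt N\|v\|,\qquad \|U^H(f\otimes v)\|_1\le\|\widehat f\|_1\|v\|_*.\tag{6}$$
For the second inequality in the Fourier case, write times as $jN+n$ and frequencies as $k+Jm$, and take $\xi=k/J$.

There are $N'=\lfloor N/2\rfloor$ orthonormal vectors $b_0,\dots,b_{N'-1}$ with $\|b_i\|_*\le C$. In the Walsh case, use columns of $W_N$. In the Fourier case, use
$$b_i(n)=(2N)^{-1/2}\big(1-e(n/N)\big)e(2in/N).$$
Indeed, subtracting two geometric series gives
$$\Big|\sum_{n=0}^{N-1}\big(1-e(n/N)\big)e(-nu/N)\Big|\le\frac{CN}{1+\operatorname{dist}(u,N\mathbb Z)^2}.$$

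Call a block *ordinary* if $M_j\le3M/2$ and $\|\Phi_j\|_F^2\le12N$. Put $s=\max\{1,M/\log(N/M)\}$.

**Lemma IV.3.** *There is a random vector $v\in\mathbb C^N$ such that, for each ordinary block $\Phi_j$, with probability at least $e^{-C_\delta M}$,*
$$v\ne0,\qquad\|\Phi_jv\|\le\eta\|v\|,\qquad\|v\|_*^2\le C_\delta s\|v\|^2.\tag{7}$$

*Proof.* Choose $C_1=C_1(\delta)$ with $e^{-C_1/4}\le\frac18(\eta/49)^3$, and let $C_2=\max\{e^{C_1},48^2\}$.

*Case $N/M\ge C_2$.* Let $k=\lceil C_1M/\log(N/M)\rceil\le2M$. Form $k$ disjoint groups of $m=\lfloor N'/k\rfloor$ vectors $b_i$, so that $km\ge N/6$. Independently select a uniform element and a uniform sign from each group. Let $u$ be the signed sum divided by $\sqrt k$. Then
$$\mathbb E\|\Phi_ju\|^2\le12N/(km)\le72,$$
so $\|\Phi_ju\|\le12$ with probability at least $1/2$.

The ball of radius $12$ in $\mathbb C^{M_j}$ can be partitioned into at most $(49/\eta)^{3M}$ cells of diameter at most $\eta$. Let $v=u-u'$, where $u'$ is an independent copy of $u$. Applying Cauchy–Schwarz to the cell probabilities gives
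$$\mathbb P\{\|\Phi_jv\|\le\eta\}\ge\tfrac14(\eta/49)^{3M}.$$
Moreover, $\|v\|\ge1$ unless $u$ and $u'$ select the same element in at least half of the groups. The latter event has probability at most
$$2^km^{-k/2}\le(48M/N)^{k/2}\le(M/N)^{k/4}\le\tfrac18(\eta/49)^{3M}.$$
Finally, $\|v\|_*\le C\sqrt k$ and $k\le C_\delta s$.

*Case $N/M<C_2$.* Take $v$ uniform on the complex unit sphere. Then $\|v\|_*^2\le N\le C_\delta s$. Since $M_j<N$, the block $\Phi_j$ has a unit kernel vector $z$. With $\rho=\eta/7$, the event $\|v-z\|\le\rho$ has probability at least $(\rho/3)^{2N}$.

Given this event, the projection of $v$ onto $z^\perp$ has norm at most $\rho$ and a unitarily invariant law. The conditional mean of $\|\Phi_jv\|^2$ is therefore at most $12N\rho^2/(N-1)\le\eta^2/2$. By Markov's inequality, (7) has probability at least $\frac12(\rho/3)^{2N}\ge e^{-C_\delta M}$. ∎

### C. Completing the Lower Bounds

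*Proof of Theorem III.1.* The RIP gives $\|\Phi\|_F^2=\|\Phi U\|_F^2\le2\widetilde N$. By Markov's inequality, at least $J/6$ blocks are ordinary. Averaging in Lemma IV.3 gives one vector $v$ that satisfies (7) on a set $B$ of at least $\beta J$ blocks, with $\beta=e^{-C_\delta M}$.

Take $f$ from Lemma IV.2 and set $x=f\otimes v$. Then $\|\Phi x\|\le\eta\|x\|$, so Lemma IV.1 and (6) give
$$S\le C_\delta JsR^{-\theta}.$$
This is (3), because $Js=\widetilde M/\min\{M,\log(N/M)\}$.

If there are at most $J_0$ distinct blocks, some ordinary block occurs at least $J/(6J_0)$ times. Choose $v$ satisfying (7) for that block and use $\beta=1/(6J_0)$. ∎

*Proof of Proposition III.4.* The real and imaginary parts of $b_0$ span at most two dimensions. Requiring the corresponding entries of $\Phi_j$, in an orthonormal basis of that span, to be at most $\eta/\sqrt{2M}$ in modulus shows that
$$\mathbb P\{\|\Phi_jb_0\|\le\eta\}\ge e^{-C_3M}$$
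for some $C_3=C_3(\delta)\ge1$. Let $r$ be the largest power of two not exceeding $\log J/(2C_3M)$. Our hypothesis gives $r\ge2$.

Consider the $\lfloor J/r\rfloor\ge J/\log J$ disjoint intervals $\{ar,\dots,ar+r-1\}$. Independently, each has probability at least $J^{-1/2}$ that all its blocks satisfy $\|\Phi_jb_0\|\le\eta$. With the stated probability, such an interval exists.

This interval supports an $f\neq0$ with $\|\widehat f\|_1^2\le(4J/r)\|f\|^2$. In the Walsh case, take its indicator. In the Fourier case, take a translate of $g*g$, where $g$ is the indicator of $r/2$ consecutive points; here $\|\widehat f\|_1=\sqrt J\,r/2$ and $\|f\|^2\ge r^3/16$. Applying Lemma IV.1 to $f\otimes b_0$ gives $S\le C_\delta J/r\le C_\delta\widetilde M/\log J$. ∎

## V. Proof of Theorem III.2

We describe each signal by its rounded measurements on a few blocks, and then use the independence of the remaining blocks. This is a form of sample compression [10]. From [6] we take the ideas of charging corrections at all amplitudes to one potential and of comparing with an independent copy. Uniformly convex norms play a related role in [8]. The new point is that a description needs to predict block $j$ only *up to a multiple of $T_j$*, and screening makes this much weaker prediction sufficient.

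In this section, $\eta=\delta/1000$ and $S'=2S$. We have $VV^T=I$. The column norms $\sigma_i$ of any $V_j$ satisfy $\sigma_i^2\le\kappa$ and $\sum_i\sigma_i^2=N$. Put
$$\nu=2\ell+2,\qquad w_0=\sqrt{e\nu\kappa S'}.$$
Once $C_0$ is fixed, a large enough constant in (5) ensures that $M\ge C_\delta$ and
$$\lambda w_0\le c\eta\sqrt M,\tag{8}$$
with $c$ as small as needed.

### A. Preliminary Lemmas

For a bounded set $T$, let $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$, with $g$ standard Gaussian, and let $\operatorname{rad}(T)=\sup_{y\in T}\|y\|$. For a differentiable convex function $h$, write
$$D_h(z,q)=h(z)-h(q)-\langle\nabla h(q),z-q\rangle.$$
We use two published results.

**Lemma V.1 [11].** *Let $A$ be $M\times N$ with independent $\mathcal N(0,1/M)$ entries. For bounded $T\subset\mathbb R^N$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_{y\in T}\big|\|Ay\|-\|y\|\big|\le C\,\frac{w(T)+\sqrt t\operatorname{rad}(T)}{\sqrt M}.$$

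**Lemma V.2 [12].** *If $1<p\le2$ and $h=\|\cdot\|_p^2$, then $D_h(q+d,q)\ge(p-1)\|d\|_p^2$.*

Define $h_p(z)=(S')^{1-2/p}\|z\|_p^2$. By Hölder's inequality, $h_p\le1$ on $K$ for $1<p\le2$. With $\nu'=\nu/(\nu-1)$, our potential is
$$h=h_2+L\,h_{1+1/L}+h_{\nu'}.$$
It is strictly convex and satisfies $0\le h\le L+2$ on $K$. Let
$$\mathcal B(q,\rho)=\{d:D_h(q+d,q)\le\rho^2\}.$$

**Lemma V.3.** *For all $q$, $j$ and $\rho>0$:*

*(a) $\mathcal B(q,\rho)\subset8\rho K+3\rho e^{-L}B_2$;*

*(b) $w(V_j\mathcal B(q,\rho))\le\rho w_0$ and $w(V_jK)\le w_0$.*

*Proof.* (a) Let $p=1+1/L$ and $d\in\rho^{-1}\mathcal B(q,\rho)$. Lemma V.2 gives $\|d\|\le1$ and $\sum_i|d_i|^p\le(S')^{1-p/2}$. Split the entries of $d$ at magnitude $t=e^{-2L}/\sqrt{S'}$. The larger entries have $\ell_1$ norm at most
$$t^{1-p}(S')^{1-p/2}=e^2\sqrt{S'},$$
so they form a vector in $8K$. The smaller entries have squared Euclidean norm at most
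$$t^{2-p}(S')^{1-p/2}=e^{2-2L}.$$

(b) Let $\xi=V_j^Tg$, whose covariance $\Sigma$ has diagonal $(\sigma_i^2)$. By the choice of $\nu$,
$$(S')^{1-2/\nu}\|\sigma\|_\nu^2\le\kappa S'\big(N/(\kappa S')\big)^{2/\nu}\le e\kappa S'.$$
The convex conjugate of $h_{\nu'}$ is $\psi(y)=\frac14(S')^{1-2/\nu}\|y\|_\nu^2$. The Hessian of $\|y\|_\nu^2$ is at most
$$2(\nu-1)\|y\|_\nu^{2-\nu}\operatorname{diag}(|y_i|^{\nu-2})$$
in the semidefinite order. Hölder's inequality therefore gives $\operatorname{tr}(\Sigma\nabla^2\psi)\le w_0^2/2$. Integrating the identity
$$\tfrac{d}{du}\,\mathbb E\psi(y+\sqrt u\,\xi)=\tfrac12\,\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\psi(y+\sqrt u\,\xi)\big)$$
yields
$$\mathbb E\psi(y+t\xi)\le\psi(y)+t^2w_0^2/4.$$
To justify differentiation at the origin, first replace $\|y\|_\nu^2$ by $(a+\sum_i|y_i|^\nu)^{2/\nu}$, which obeys the same trace bound, and let $a\downarrow0$.

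Now take $y=\nabla h_{\nu'}(q)$. Whenever $D_{h_{\nu'}}(q+d,q)\le\rho^2$, Fenchel's inequality gives
$$t\langle\xi,d\rangle\le\rho^2+\psi(y+t\xi)-\psi(y)-t\langle\xi,q\rangle.$$
Take the supremum over such $d$, take expectations, and set $t=2\rho/w_0$. The resulting width is at most $\rho w_0$. These $d$ include all of $\mathcal B(q,\rho)$. When $q=0$ and $\rho=1$, they include all of $K$. ∎

The next lemma is where screening is used. Its failure probability is proportional to the energy of the shift $y$, so it can be summed over all blocks without a factor $J$.

**Lemma V.4.** *Each Gaussian draw is accepted with probability at least $1/2$. There is also $\tau=c\eta^2M\ge1$ such that, for every fixed $y\in\mathbb R^N$, the screened block satisfies*
$$\mathbb P\{\Phi_j\text{ is not }3\eta\text{-accurate on }y+T_j\}\le\tfrac12e^{-2\tau}\|y\|^2.$$

*Proof.* The map $u\mapsto u/(1+\|u\|)$ is $1$-Lipschitz. By the Sudakov–Fernique inequality, the image of $y+T_j$ has width at most $w(T_j)\le\lambda w_0$. Its radius is at most $1$. Lemma V.1 and (8) show that an unscreened draw is $\eta$-accurate on $y+T_j$ except with probability $e^{-c\eta^2M}$.

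Taking $y=0$ proves the first claim. Screening thus increases the probability of any event for one block by at most a factor of two. If $\|y\|\ge\eta/4$, the probability in the lemma is at most
$$2e^{-c\eta^2M}\le32\eta^{-2}\|y\|^2e^{-c\eta^2M}.$$

Suppose $0<\|y\|<\eta/4$, and put $u=\eta/\|y\|>4$. The screened block is $\eta$-accurate on $T_j$. By the triangle inequality, it is $3\eta$-accurate on $y+T_j$ whenever $\|\Phi_jy\|\le\eta$. Gaussian concentration gives
$$\mathbb P\{\|\Phi_jy\|>\eta\}\le2e^{-(u-1)^2M/2}\le16u^{-2}e^{-2M}.$$
For $y=0$, failure is impossible. The prefactors are absorbed because $M\ge C_\delta$. ∎

### B. Records and Two Likely Events

Let $\Phi'$ be an independent screened DBD matrix, and set
$$\Psi_j=\begin{bmatrix}\Phi_j\\ \Phi_j'\end{bmatrix}V_j.$$
Since $V_jK\subset T_j$, screening gives $\|\Psi_jz\|\le2$ for $z\in K$.

Let $\mathcal L$ be the set of integer powers of two in $[\eta/\sqrt J,2]$. Let $\mathcal A$ be an $(\eta/4)$-net of the unit ball of $\mathbb R^{2M}$ with at most $(9/\eta)^{2M}$ points. Put $Q=J|\mathcal L|(9/\eta)^{2M}$. Then
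$$|\mathcal L|\le C_\delta MR,\qquad\log Q\le C_\delta MR.\tag{9}$$

A *record* of length $n$ is a sequence of triples $(j_i,\varepsilon_i,a_i)\in\{1,\dots,J\}\times\mathcal L\times\mathcal A$ with distinct $j_i$. We say that it *names* these blocks. Its *estimate* $q$ is the minimizer of $h$ on
$$\{u\in K:\ \|\Psi_{j_i}u-\varepsilon_ia_i\|\le\eta\varepsilon_i/4\text{ for all }i\le n\},\tag{10}$$
or zero if this set is empty. There are at most $Q^n$ records of length $n$. For a fixed record, $q$ depends only on the named blocks of $\Phi$ and $\Phi'$. We write $q_i$ for the estimate of the first $i$ triples, so $q_0=0$.

For a record and $\varepsilon\in\mathcal L$, call an unnamed index $j$ *inaccurate* if $\Phi_j$ or $\Phi_j'$ fails to be $3\eta$-accurate on $V_jq/\varepsilon+T_j$.

**Lemma V.5.** *With probability at least $1-2Q^{-2}$, for every record and every $\varepsilon\in\mathcal L$, the number $X$ of inaccurate indices satisfies*
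$$X\le e^{-\tau}\varepsilon^{-2}+C_\delta Rn,$$
*where $n$ is the length of the record.*

*Proof.* If $n=0$, then $X=0$ by screening. Otherwise, condition on the named blocks. Then $X$ is a sum of independent indicators. By Lemma V.4, its mean is at most
$$e^{-2\tau}\varepsilon^{-2}\sum_j\|V_jq\|^2\le e^{-2\tau}\varepsilon^{-2}.$$
Hence $\mathbb Ee^{\tau X}\le\exp(e^{-\tau}\varepsilon^{-2})$, and
$$\mathbb P\{\tau X>e^{-\tau}\varepsilon^{-2}+4n\log Q\}\le Q^{-4n}.$$
For each $n\ge1$ there are at most $Q^{2n}$ choices of record and $\varepsilon$. Sum over them and use (9). ∎

For step $i$ of a record, put $\rho_i=\lambda\varepsilon_i/8$ and
$$E_i=\big(\mathcal B(q_{i-1},\rho_i)+8\rho_iK\big)\cap3\rho_ie^{-L}B_2.$$
Call the step *noisy* if $\|\Psi_{j_i}d\|>\eta\varepsilon_i/2$ for some $d\in E_i$, and *quiet* otherwise.

**Lemma V.6.** *With probability at least $1-4Q^{-2}$, fewer than half of the steps of every nonempty record are noisy.*

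*Proof.* Fix a record and condition on the blocks named before step $i$. This fixes $E_i$. By Lemma V.3,
$$w(V_{j_i}E_i)\le2\lambda w_0\varepsilon_i,\qquad\operatorname{rad}(V_{j_i}E_i)\le\lambda e^{-L}\varepsilon_i.$$
Apply Lemma V.1 with $t=7\log Q$ to both halves of $\Psi_{j_i}$. Allowing for screening, with probability at least $1-4Q^{-7}$ we obtain
$$\sup_{d\in E_i}\|\Psi_{j_i}d\|\le\Big(\frac{C\lambda w_0}{\sqrt M}+C_\delta\lambda\sqrt R\,e^{-L}\Big)\varepsilon_i.$$
The first term in parentheses is at most $\eta/4$ by (8). So is the second when $C_0$ is large, since (4) gives
$$\lambda\sqrt R\,e^{-L}=C_0R\sqrt{\log(2R)}\,(2R)^{-C_0}.$$

Each step is thus noisy with conditional probability at most $Q^{-6}$. At least half of $n$ steps are noisy with probability at most $2^nQ^{-3n}$. Summing over all records gives $\sum_{n\ge1}(2Q^{-2})^n\le4Q^{-2}$. ∎

### C. Constructing a Short Record

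Assume the events of Lemmas V.5 and V.6, and fix any $z\in K$. Say that $j$ has *level* $\varepsilon\in\mathcal L$ if $\varepsilon/2<\|\Psi_jz\|\le\varepsilon$.

Start from the empty record and visit the levels in decreasing order. At level $\varepsilon$, with current estimate $q$, look for an unnamed $j$ of that level such that
$$\|\Psi_j(z-q-\lambda\varepsilon u)\|>\eta\varepsilon\quad\text{for every }u\in K.\tag{11}$$
If one exists, choose $a\in\mathcal A$ with $\|\Psi_jz-\varepsilon a\|\le\eta\varepsilon/4$, append $(j,\varepsilon,a)$, and update $q$. Move to the next level when no such $j$ remains.

The convex sets (10) decrease and always contain $z$. First-order optimality of $q_{i-1}$ gives $D_h(q_i,q_{i-1})\le h(q_i)-h(q_{i-1})$. Therefore
$$\sum_iD_h(q_i,q_{i-1})\le L+2.\tag{12}$$

Every quiet step has $D_h(q_i,q_{i-1})>\rho_i^2$. Otherwise Lemma V.3(a) gives
$$q_i-q_{i-1}=\lambda\varepsilon_iu+d,\qquad u\in K,\ d\in E_i.$$
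Both $z$ and $q_i$ satisfy the $i$th constraint in (10), so $\|\Psi_{j_i}(z-q_i)\|\le\eta\varepsilon_i/2$. Then (11) forces $\|\Psi_{j_i}d\|>\eta\varepsilon_i/2$, and the step is noisy.

Lemma V.6 applies to every prefix of our record, so the $k$th noisy step comes after the $k$th quiet step. Since the $\varepsilon_i$ are nonincreasing, (12) yields
$$\sum_i\varepsilon_i^2\le2\sum_{i\text{ quiet}}\varepsilon_i^2\le\frac{128(L+2)}{\lambda^2}\le\frac{384}{C_0R}.\tag{13}$$

Let $n_\varepsilon$ be the length of the record when level $\varepsilon$ ends. Summing a geometric series gives
$$\sum_{\varepsilon\in\mathcal L}\varepsilon^2n_\varepsilon\le\frac43\sum_i\varepsilon_i^2.$$
Call $j$ *exceptional* if it has no level, or if it has level $\varepsilon$ and is named or inaccurate (for this $\varepsilon$) when that level ends. Indices with no level satisfy $\|\Psi_jz\|\le\eta/\sqrt J$. Lemma V.5 and (13) give
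$$\sum_{j\text{ exceptional}}\|\Psi_jz\|^2\le\eta^2+|\mathcal L|e^{-\tau}+\frac{C_\delta}{C_0}\le3\eta^2.\tag{14}$$
The constant $C_\delta$ here does not depend on $C_0$, so the last term is at most $\eta^2$ for large $C_0$. The middle term is at most $\eta^2$ by (9) and the first condition in (5).

Now let $j$ be nonexceptional, of level $\varepsilon$, and let $q$ be the estimate when that level ends. Since (11) fails, there is $y\in V_jq+\varepsilon T_j$ with
$$\|\Phi_j(V_jz-y)\|\le\eta\varepsilon,\qquad\|\Phi_j'(V_jz-y)\|\le\eta\varepsilon.$$
Because $j$ is not inaccurate, both $\|\Phi_jy\|$ and $\|\Phi_j'y\|$ lie within $3\eta(\varepsilon+\|y\|)$ of $\|y\|$. As $\|\Phi_jy\|\le(1+\eta)\varepsilon$, it follows that $\|y\|\le2\varepsilon$. Thus
$$\big|\|\Phi_jV_jz\|-\|\Phi_j'V_jz\|\big|\le20\eta\varepsilon\le40\eta\|\Psi_jz\|.$$
Combining this with (14) by the triangle inequality in $\mathbb R^J$, we obtain, for every $z\in K$,
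$$\big|\|\Phi Vz\|-\|\Phi'Vz\|\big|\le2\eta+40\eta\big(\|\Phi Vz\|+\|\Phi'Vz\|\big).\tag{15}$$

### D. Removing the Independent Copy

For fixed $y$, an unscreened Gaussian block $A$ satisfies $\mathbb E(\|Ay\|-\|y\|)^2\le2\|y\|^2/M$. Hence, for fixed $z\in K$,
$$\mathbb E\big(\|\Phi'Vz\|-\|Vz\|\big)^2\le\sum_j\mathbb E\big(\|\Phi_j'V_jz\|-\|V_jz\|\big)^2\le4/M.$$
Since $M\ge8/\eta^2$, we have $\big|\|\Phi'Vz\|-\|Vz\|\big|\le\eta$ with probability at least $1/2$. If (15) also holds, its left side $\Delta$ satisfies $(1-40\eta)\Delta\le2\eta+80\eta(1+\eta)$, and so
$$\big|\|\Phi Vz\|-\|Vz\|\big|\le100\eta.\tag{16}$$

Suppose a realization of $\Phi$ violates (16) for some $z\in K$. Then, with conditional probability at least $1/2$ over $\Phi'$, one of the events in Lemmas V.5 and V.6 fails. By Fubini's theorem, such realizations have probability at most $12Q^{-2}\le J^{-2}e^{-M}$.

Finally, let $\alpha$ be a complex $S$-sparse unit vector. The real and imaginary parts of $U\alpha$ are $Vz_1$ and $Vz_2$, where
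$$z_1=(\operatorname{Re}\alpha,\operatorname{Im}\alpha),\qquad z_2=(\operatorname{Im}\alpha,-\operatorname{Re}\alpha)$$
both lie in $K$. Since $\Phi$ is real, (16) gives
$$\big|\|\Phi U\alpha\|-1\big|\le100\sqrt2\,\eta<\delta/3.$$
This implies RIP-$(S,\delta)$. ∎

## VI. Summary and Future Work

At a fixed RIP constant and in the range of Corollary III.3, the best block diagonal matrix in the Walsh basis needs order $SR\log(N/M)$ rows, up to a factor $O(\log^2(2R))$. Changing the distribution, varying the block heights, or repeating blocks cannot beat the lower bound. Screening Gaussian blocks one at a time nearly attains it.

Three gaps remain. The first is the factor $\log^2(2R)$. The second is the exponent of $R$ in the Fourier basis, which our results place between $\log_2(\pi^2/8)$ and $1$ in the same range. The third concerns blocks with very few rows: Theorem III.2 requires $M\ge C_\delta\log(2R)$, and our bounds do not match when $M$ is much smaller than $\log(N/M)$. We have also not optimized the dependence on $\delta$.
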